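\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{hypothesis}{Hypothesis}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\dd}{\,\mathrm{d}}

\title[Dilations and impulse approximate controllability]{Dilations and Impulse Approximate Controllability for Weakly Degenerate Parabolic Equations with Robin Boundary Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of a theorem of El Baggari and Ouelddris on the equation $\partial_t y=(x^\alpha y_x)_x$ in $(0,1)$, where $0<\alpha<1$, with a dissipative Robin condition at $0$ and a Dirichlet condition at $1$. The theorem states that one impulse, applied in $(0,\kappa)$ at a time $\tau<T$, brings the norm of the state at time $T$ down to $\epsilon$ times its initial value, at a cost of at most $\epsilon^{-\beta}e^{\mathcal C(1+1/(T-\tau))}$. Our control is explicit: it is a finite linear combination of compressed copies of the state. The proof rests on an expansion in powers of $x$ and on the binomial theorem. It uses no Carleman estimate, logarithmic convexity, spectral inequality or minimization. A variant gives a bound of the same form for any nonempty open control region.
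\end{abstract}

\maketitle

\section{Introduction}

An impulse control acts on an evolution equation at one instant, after which the system runs freely. For a diffusion, one asks how small the final state can be made by a single localized impulse, and how large that impulse has to be.

We consider this question for the system
\begin{equation}\label{sys}
\left\{
\begin{aligned}
&\partial_t y-(x^\alpha y_x)_x=0 &&\text{in }(0,1)\times\big((0,T)\setminus\{\tau\}\big),\\
&y(\cdot,\tau)=y(\cdot,\tau^-)+1_\omega f &&\text{in }(0,1),\\
&\beta_0\,y(0,t)-\beta_1(x^\alpha y_x)(0,t)=0,\quad y(1,t)=0 &&\text{for }t\in(0,T),\\
&y(\cdot,0)=y_0 &&\text{in }(0,1),
\end{aligned}
\right.
\end{equation}
where $\alpha\in(0,1)$, $0<\tau<T$, $y_0\in L^2(0,1)$, and $f\in L^2(\omega)$ is the control. Functions are real-valued. We write $\|\cdot\|$ for the norm of $L^2(0,1)$ and for the corresponding operator norm. The assumptions are those of El Baggari and Ouelddris \cite{EO}.

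\begin{hypothesis}\label{hyp}
\leavevmode
\begin{enumerate}
\item $\omega=(0,\kappa)$ with $0<\kappa<1$.
\item $\beta_1\neq0$ and $\beta_0\beta_1\ge0$. We set $b=\beta_0/\beta_1\ge0$.
\end{enumerate}
\end{hypothesis}

Impulse controls are usually obtained by minimizing a dual functional, once an observation estimate at one time is known; see Phung, Wang and Xu \cite{PWX}. One source of such estimates is logarithmic convexity combined with a Carleman commutator, a method developed in \cite{Phung,BP22}. It is applied to \eqref{sys} in \cite{EO}, and it also underlies the recent work \cite{ZEO} on singular potentials. Another source is a spectral inequality. For the degenerate operator with a Dirichlet or Neumann condition at $0$, according to the strength of the degeneracy, such inequalities are proved in \cite{BP18,BPS} with the help of Carleman estimates.

For nondegenerate equations one can also use the analyticity of solutions in space \cite{EMZ}. In one dimension, Green, Le Balc'h, Martin and Orsoni \cite[Section 3.2]{GLMO} obtain a spectral inequality for the Laplacian from little more than Lagrange interpolation. Theirs is the closest argument to ours in spirit. It needs bounds on all derivatives up to the boundary, whereas solutions of \eqref{sys} contain fractional powers of $x$. A suitable substitute for the Taylor series is the expansion in generating functions used in the flatness approach to boundary control, by Martin, Rosier and Rouchon \cite{MRR} and by Moyano \cite{Moyano}. Step 1 of our proof is an instance of that expansion, which we prove in full.

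The purpose of this paper is to reprove the main theorem of \cite{EO} by writing down a control. We keep the terminology used there.

\begin{definition}
System \eqref{sys} is \emph{null approximately impulse controllable} at time $T$ if, for all $\epsilon>0$ and $y_0\in L^2(0,1)$, some $f\in L^2(\omega)$ gives $\|y(\cdot,T)\|\le\epsilon\|y_0\|$. It is \emph{approximately impulse controllable} at time $T$ if, for every $y_0$, the final states $y(\cdot,T)$ obtained as $f$ ranges over $L^2(\omega)$ are dense in $L^2(0,1)$.
\end{definition}

\begin{definition}
The \emph{cost} of null approximate impulse control is
\[
\mathcal P(T,\epsilon)=\sup_{\|y_0\|=1}\ \inf\big\{\|f\|_{L^2(\omega)}:\ \|y(\cdot,T)\|\le\epsilon\big\}.
\]
\end{definition}

Let $e^{t\A}$ be the semigroup of the system without impulse. Our main tool is the following extrapolation estimate. It recovers a free solution on $(0,1)$, up to a small error, from its values on $\omega$ at the same time.

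\begin{lemma}\label{key}
Assume Hypothesis \ref{hyp} and let $\beta>0$. There is a constant $\mathcal C=\mathcal C(\alpha,b,\kappa,\beta)>0$ with the following property. For all $t>0$ and $\epsilon>0$ there is a bounded linear operator $E$ on $L^2(0,1)$ such that
\begin{align}
\|Ev\|&\le\epsilon^{-\beta}e^{\mathcal C\left(1+\frac1t\right)}\|v\|_{L^2(\omega)}\qquad\text{for all }v\in L^2(0,1),\label{key1}\\
\|(I-E)e^{t\A}\|&\le\epsilon.\label{key2}
\end{align}
\end{lemma}

With $t=T-\tau$, the control will be $f=-E^*y(\cdot,\tau^-)$. The idea behind the lemma is that a free solution is a rapidly convergent sum of powers $x^\mu$, and that every power, fractional or not, is an eigenfunction of the dilation $v(x)\mapsto v(qx)$. We take for $E$ a polynomial in one such dilation. The error estimate then reduces to a scalar inequality.

Section \ref{sec2} sets up the semigroup. Lemma \ref{key} is proved in Section \ref{sec3}, and the controllability theorem in Section \ref{sec4}. Section \ref{sec5}, which is not needed for that theorem, treats interior control regions. Section \ref{sec6} contains closing comments. The only outside results that we use are basic facts on self-adjoint operators.

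\section{Well-posedness of the system}\label{sec2}

Let $\A v=(x^\alpha v')'$. Its domain $D(\A)$ consists of the absolutely continuous functions $v$ on $[0,1]$ such that
\[
x^{\alpha/2}v'\in L^2(0,1),\qquad x^\alpha v'\in H^1(0,1),\qquad (x^\alpha v')(0)=b\,v(0),\qquad v(1)=0.
\]
Set
\[
p(x)=1+\frac{b}{1-\alpha}\,x^{1-\alpha},\qquad (Vg)(x)=\int_0^x r^{-\alpha}\int_0^r g(s)\dd s\dd r .
\]
Integrating $\A v$ twice from $0$ and using the Robin condition gives
\begin{equation}\label{volterra}
v=v(0)\,p+V\A v,\qquad v\in D(\A).
\end{equation}
The next proposition is standard, and we include its proof for completeness.

\begin{proposition}\label{wp}
Assume Hypothesis \ref{hyp}(2). Then $\A$ is self-adjoint and nonpositive, so the operators $e^{t\A}$ are self-adjoint contractions. For $t>0$ and $u_0\in L^2(0,1)$, the function $e^{t\A}u_0$ lies in the domain of every power of $\A$, and
\begin{equation}\label{smooth}
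\|\A^ke^{t\A}u_0\|_\infty\le\frac{(k+1)!}{(1-\alpha)\,t^{k+1}}\,\|u_0\|,\qquad k\ge0.
\end{equation}
\end{proposition}

\begin{proof}
For $v,w\in D(\A)$, integration by parts gives
\[
-\langle\A v,w\rangle=b\,v(0)w(0)+\int_0^1x^\alpha v'w'\dd x .
\]
Thus the densely defined operator $\A$ is symmetric and nonpositive. It is onto, since for $g\in L^2(0,1)$ the function $Vg-\frac{(Vg)(1)}{p(1)}\,p$ lies in $D(\A)$ and is mapped to $g$. Hence it is self-adjoint.

Since $v(1)=0$ and $b\ge0$, the Cauchy--Schwarz inequality gives
\[
(1-\alpha)\|v\|_\infty^2\le\int_0^1x^\alpha|v'|^2\dd x\le-\langle\A v,v\rangle\le\|\A v\|\,\|v\|_\infty ,
\]
so $\|v\|_\infty\le\|\A v\|/(1-\alpha)$. The remaining assertions follow from the spectral theorem, because $\lambda^{k+1}e^{-t\lambda}\le(k+1)!/t^{k+1}$ for $\lambda\ge0$.
\end{proof}

Solutions of \eqref{sys} are understood in the mild sense. Thus $y(\cdot,\tau^-)=e^{\tau\A}y_0$ and
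\begin{equation}\label{mild}
y(\cdot,T)=e^{(T-\tau)\A}\big(e^{\tau\A}y_0+1_\omega f\big).
\end{equation}

\section{Extrapolation via dilations}\label{sec3}

\subsection{The extrapolation operator}
For an integer $n\ge1$, put
\[
q=\kappa^{1/n},\qquad (Dv)(x)=v(qx),\qquad v\in L^2(0,1).
\]
Expand $I=\big(D+(I-D)\big)^{2n}$ and split the sum in the middle:
\begin{equation}\label{En}
\begin{aligned}
E_n&:=\sum_{j=n}^{2n}\binom{2n}{j}D^j(I-D)^{2n-j},\\
I-E_n&\phantom{:}=\sum_{j=0}^{n-1}\binom{2n}{j}D^j(I-D)^{2n-j}.
\end{aligned}
\end{equation}
Every term of the first sum contains the factor $D^n$, which sees only the values of $v$ on $\omega$. Every term of the second contains the factor $(I-D)^n$, which is small on low powers of $x$. In each sum the binomial coefficients add up to at most $4^n$. This splitting is the classical B\'ezout identity for $s^n$ and $(1-s)^n$, a version of which is familiar from wavelet theory \cite[Section 6.1]{Daub}.

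\subsection{Proof of the extrapolation estimate}

\begin{proof}[Proof of Lemma \ref{key}]
Fix $t>0$ and $u_0\in L^2(0,1)$, and write $u=e^{t\A}u_0$. We expand $u$ in powers of $x$, estimate $E_n$ and its error on each power, and then choose $n$.

\medskip
\noindent\textbf{Step 1. Expansion in powers of $x$.}
Let $\gamma=2-\alpha$ and $M=p(1)/(1-\alpha)>1$, and let $\Lambda$ be the set of the numbers $k\gamma$ and $k\gamma+1-\alpha$ for $k=0,1,2,\dots$. We claim that there are coefficients $c_\mu$ such that
\begin{equation}\label{series}
u=\sum_{\mu\in\Lambda}c_\mu x^\mu\ \text{ on }[0,1],\qquad
\sum_{\mu\in\Lambda}|c_\mu|R^\mu\le Me^{3R^2/t}\|u_0\|\quad\text{for all }R\ge1.
\end{equation}
For $\nu\ge0$ we have
\[
Vx^\nu=\frac{x^{\nu+\gamma}}{(\nu+1)(\nu+\gamma)} .
\]
Since $\gamma\ge1$, it follows that $V^kx^\nu$ equals $x^{\nu+k\gamma}$ times a positive number not exceeding $1/k!^2$. As $V$ preserves positivity, the case $\nu=0$ gives $\|V^kg\|_\infty\le\|g\|_\infty/k!^2$. Iterating \eqref{volterra}, we obtain
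\[
u=\sum_{k=0}^{N-1}(\A^ku)(0)\,V^kp+V^N\A^Nu ,
\]
and by \eqref{smooth} the last term tends to $0$ uniformly as $N\to\infty$.

The function $V^kp$ is a combination of $x^{k\gamma}$ and $x^{k\gamma+1-\alpha}$, with nonnegative coefficients whose sum is at most $p(1)/k!^2$. Both exponents are at most $2k+2$. So, with $z=R^2/t$, estimate \eqref{smooth} gives
\[
\sum_{\mu\in\Lambda}|c_\mu|R^\mu\le M\|u_0\|\sum_{k\ge0}\frac{k+1}{k!}\,z^{k+1}=M\|u_0\|\,z(1+z)e^z\le Me^{3z}\|u_0\| .
\]
This proves \eqref{series}.

\medskip
\noindent\textbf{Step 2. Two bounds for $E_n$.}
A change of variable gives $\|D\|\le q^{-1/2}$ and $\|D^nv\|=\kappa^{-1/2}\|v\|_{L^2(\omega)}$. Each product in the first sum of \eqref{En} consists of $D^n$ and $n$ further factors, equal to $D$ or $I-D$, each of norm at most $2q^{-1/2}$. Hence
\begin{equation}\label{size}
\|E_nv\|\le4^n\big(2q^{-1/2}\big)^n\|D^nv\|=\frac{8^n}{\kappa}\,\|v\|_{L^2(\omega)} .
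\end{equation}

Next let $\mu\ge0$ and $L=\log(1/\kappa)$. We have $Dx^\mu=q^\mu x^\mu$, with $0<q^\mu\le1$ and $1-q^\mu\le\mu L/n$. The second sum of \eqref{En} therefore gives, for every $\delta>0$,
\begin{equation}\label{error}
\|(I-E_n)x^\mu\|\le4^n(1-q^\mu)^n\le\delta^n\Big(\frac{4\mu L}{\delta n}\Big)^n\le\delta^ne^{4\mu L/\delta},
\end{equation}
where the last step uses $s\le e^s$.

\medskip
\noindent\textbf{Step 3. Choice of $n$.}
Take $\delta=8^{-1/\beta}$, $R=e^{4L/\delta}$ and $B=Me^{3R^2/t}>1$. The series in \eqref{series} converges absolutely in $L^2(0,1)$, so we may apply $I-E_n$ term by term. By \eqref{error} and \eqref{series},
\[
\|(I-E_n)e^{t\A}u_0\|\le\delta^n\sum_{\mu\in\Lambda}|c_\mu|R^\mu\le B\delta^n\|u_0\| .
\]
If $\epsilon\ge1$, the lemma holds with $E=0$. If $\epsilon<1$, let $n$ be the least integer such that $B\delta^n\le\epsilon$. Then $n\ge1$, and $E=E_n$ satisfies \eqref{key2}. By minimality, $8^{n-1}=\delta^{-(n-1)\beta}\le(B/\epsilon)^\beta$. So \eqref{size} gives \eqref{key1} with
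\[
\mathcal C=\max\big\{\log(8M^\beta/\kappa),\ 3\beta R^2\big\}.\qedhere
\]
\end{proof}

\section{Null approximate impulse controllability}\label{sec4}

We first recall why it is enough to steer the state close to zero.

\begin{remark}\label{targets}
Null approximate impulse controllability implies approximate impulse controllability. Indeed, fix $y_0,w\in L^2(0,1)$. By \eqref{mild}, a control that steers $y_0-w$ close to $0$ steers $y_0$ equally close to $e^{T\A}w$. The states $e^{T\A}w$ are dense in $L^2(0,1)$, because $e^{T\A}$ is self-adjoint and injective.
\end{remark}

We can now prove the main theorem of \cite{EO}. It is stated there for some $\beta>0$; here $\beta$ may be prescribed.

\begin{theorem}\label{main}
Assume Hypothesis \ref{hyp}. Then system \eqref{sys} is null approximately impulse controllable and approximately impulse controllable, for all $T>0$ and $\tau\in(0,T)$. Moreover, for every $\beta>0$ and every $\epsilon>0$,
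\[
\mathcal P(T,\epsilon)\le\frac{1}{\epsilon^\beta}\,e^{\mathcal C\left(1+\frac1{T-\tau}\right)},
\]
where $\mathcal C$ is the constant of Lemma \ref{key}, which does not depend on $T$, $\tau$ or $\epsilon$.
\end{theorem}

\begin{proof}
Let $E$ be given by Lemma \ref{key} with $t=T-\tau$, and set
\[
f=-E^*e^{\tau\A}y_0 .
\]
By \eqref{key1}, $E$ annihilates every function that vanishes on $\omega$. So $E=E1_\omega$, hence $E^*=1_\omega E^*$, and $f$ vanishes outside $\omega$. Since $\|E^*\|=\|E\|$, the same estimate gives
\[
\|f\|_{L^2(\omega)}\le\epsilon^{-\beta}e^{\mathcal C\left(1+\frac1{T-\tau}\right)}\|y_0\| .
\]
By \eqref{mild},
\[
y(\cdot,T)=e^{t\A}(I-E^*)e^{\tau\A}y_0=\big((I-E)e^{t\A}\big)^*e^{\tau\A}y_0 ,
\]
so \eqref{key2} gives $\|y(\cdot,T)\|\le\epsilon\|y_0\|$. Remark \ref{targets} handles arbitrary targets.
\end{proof}

\begin{remark}
Expanding \eqref{En} gives $E_n=\sum_{j=n}^{2n}w_jD^j$, with integers $w_j$ that depend only on $j$ and $n$. For $\epsilon<1$ the control is therefore
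\[
f(x)=-\sum_{j=n}^{2n}w_j\,\kappa^{-j/n}\,y\big(\kappa^{-j/n}x,\tau^-\big),
\]
where $y(\cdot,\tau^-)$ is extended by zero to $x>1$.
\end{remark}

\begin{remark}
In \cite{EO} the constants of the theorem are those of an observation estimate at one time. That estimate also follows from Lemma \ref{key}. Let $u=e^{t\A}u_0$. Writing $u=Eu+(I-E)u$, we get
\begin{equation}\label{obs}
\|u\|\le\epsilon^{-\beta}e^{\mathcal C\left(1+\frac1t\right)}\|u\|_{L^2(\omega)}+\epsilon\|u_0\|\qquad\text{for all }\epsilon>0 .
\end{equation}
Put $\mathcal C'=\mathcal C+(1+\beta)\log2$. Replacing $\epsilon$ by $\epsilon/\sqrt2$ in \eqref{obs} and squaring gives
\[
\|u\|^2\le\Big(\epsilon^{-\beta}e^{\mathcal C'\left(1+\frac1t\right)}\Big)^2\|u\|_{L^2(\omega)}^2+\epsilon^2\|u_0\|^2 .
\]
For $u_0\ne0$, the choice $\epsilon=\|u\|/(2\|u_0\|)$ in \eqref{obs} gives
\[
\|u\|\le\Big(e^{\mathcal C'\left(1+\frac1t\right)}\|u\|_{L^2(\omega)}\Big)^\rho\|u_0\|^{1-\rho},\qquad\rho=\frac1{1+\beta}.
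\]
Thus the single pair $(\mathcal C',\beta)$ serves in Theorem \ref{main} and in both forms of the observation estimate.
\end{remark}

\section{Interior control regions}\label{sec5}

The case of a control region away from $x=0$ is left open in the conclusion of \cite{EO}. It requires only a different operator $E_n$. We isolate the individual powers of $x$ by interpolation polynomials in $D$, a device that goes back at least to Tur\'an's method for exponential sums \cite{Turan}.

\begin{proposition}\label{interior}
Assume Hypothesis \ref{hyp}(2), and let $\omega$ be any nonempty open subset of $(0,1)$. Then the conclusions of Lemma \ref{key} and Theorem \ref{main} hold with a constant $\mathcal C=\mathcal C(\alpha,b,\omega,\beta)$.
\end{proposition}

\begin{proof}
List $\Lambda$ as $0=\mu_0<\mu_1<\cdots$. Consecutive gaps equal $1-\alpha$ or $1$, so
\[
(1-\alpha)|i-j|\le|\mu_i-\mu_j|\le|i-j| .
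\]
Choose $a,\theta\in(0,1)$ with $(\theta^2a,a)\subset\omega$, and let $J=(\theta a,a)$. For $n\ge1$, now put $q=\theta^{1/n}$ and $(Dv)(x)=v(qx)$, and let $s_j=q^{\mu_j}\in[\theta,1]$ for $0\le j\le n$. By the mean value theorem,
\[
|s_i-s_j|\ge\frac{\sigma|i-j|}{n},\qquad\text{where }\sigma=(1-\alpha)\,\theta\log(1/\theta).
\]
Let $\ell_j(s)=\prod_{i\ne j}\frac{s-s_i}{s_j-s_i}$ be the Lagrange polynomials for these $n+1$ nodes. Since $n^n\le e^nn!$, the absolute values of the coefficients of $\ell_j$ add up to at most
\[
\frac{2^n(n/\sigma)^n}{j!\,(n-j)!}\le\binom nj\Big(\frac{2e}{\sigma}\Big)^n .
\]
Define
\[
E_nv=\sum_{j=0}^n\frac{\int_J(\ell_j(D)v)(r)\dd r}{\int_Jr^{\mu_j}\dd r}\;x^{\mu_j}.
\]
For $0\le m\le n$ we have $q^mJ\subset\omega$, so $\big|\int_JD^mv\big|\le\theta^{-1}\|v\|_{L^2(\omega)}$. The denominators are at least $|J|(\theta a)^n$. Hence
\[
\|E_nv\|\le\frac1{\theta|J|}\Big(\frac{4e}{\sigma\theta a}\Big)^n\|v\|_{L^2(\omega)}\le Q^n\|v\|_{L^2(\omega)}
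\]
for some $Q=Q(\alpha,\omega)>1$. This replaces \eqref{size}.

Take $\delta=Q^{-1/\beta}$ and $R=(2Q/\delta)^{1/(1-\alpha)}$. If $i\le n$, then $\ell_j(D)x^{\mu_i}=\ell_j(s_i)x^{\mu_i}$, so $(I-E_n)x^{\mu_i}=0$. If $i>n$, then $\mu_i\ge(1-\alpha)n$, so
\[
\|(I-E_n)x^{\mu_i}\|\le1+Q^n\le(2Q)^n\le\delta^nR^{\mu_i}.
\]
This replaces \eqref{error}. Step 1 of Section \ref{sec3} does not involve $\omega$. Step 3, with these values of $\delta$ and $R$ and with $Q^n$ in place of $8^n/\kappa$, gives \eqref{key1} and \eqref{key2} with $\mathcal C=\max\{\log(QM^\beta),3\beta R^2\}$. The proof of Theorem \ref{main} uses no other property of $E$.
\end{proof}

\section{Conclusion}\label{sec6}

For $0<\alpha<1$ and a dissipative Robin condition, the impulse controllability of \eqref{sys} and the bound on its cost follow from two facts: free solutions are rapidly convergent sums of powers of $x$, and dilations act diagonally on those powers. When $\omega=(0,\kappa)$, the binomial theorem turns these facts into a control in closed form. Lagrange interpolation does the same for any nonempty open region. The argument relies on the diffusion coefficient being an exact power of $x$. We have not tried to optimize $\mathcal C$, and we do not claim that the control has minimal norm.

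\end{document}
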